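# A Short Proof of the Minimax Regret for Gaussian Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Takimoto and Warmuth solved the game of predicting, under square loss, $T$ instances of 2-norm at most $X$. They found optimal strategies for both players and showed that the minimax regret is $\frac12X^2(\ln T-\ln\ln T+O(\ln\ln T/\ln T))$. We give a short, self-contained proof of this theorem. The strategies come from one identity between squares. The asymptotic formula comes from summing the inequalities $\frac{c}{1+c}\le\ln(1+c)\le c\le\frac{c}{1+c}+c^2$ over the learner's shrinkage factors. The same sum shows that for every $T$ the minimax regret lies between $\frac12X^2W$ and $\frac12X^2(W+1/W)$, where $We^W=T$.

## 1 Introduction

A learner and an adversary play for a known number $T$ of trials. In trial $t$ the learner names the mean $\theta_t$ of a unit-variance Gaussian, the adversary answers with an instance $x_t$ of norm at most $X$, and the learner pays $\frac12(\theta_t-x_t)^2$. The learner wants to keep its *regret*

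$$\frac12\sum_{t=1}^T(\theta_t-x_t)^2-\inf_\theta\frac12\sum_{t=1}^T(\theta-x_t)^2$$

small, and the adversary wants the opposite.

Takimoto and Warmuth [7] proved that the optimal prediction is $c_t(x_1+\dots+x_{t-1})$, where $c_T=1/T$ and $c_{t-1}=c_t+c_t^2$, and that the value of the game is

$$\frac12X^2\sum_{t=1}^Tc_t=\frac12X^2\left(\ln T-\ln\ln T+O\!\left(\frac{\ln\ln T}{\ln T}\right)\right).\tag{1}$$

The left side of (1) has since been derived by other methods and for other instance spaces [1, 3, 4]. For the right side, the only proof we know is the appendix of [7], which goes through two rounds of estimates for the individual $c_t$. Section 3 compares these arguments with ours.

In this paper we show that those estimates are unnecessary. Let $S=\sum_{t=1}^Tc_t$ and $u=1/c_0$. The sum $S$ does not telescope, but the sums of $c_t/(1+c_t)$, of $\ln(1+c_t)$ and of $c_t^2$ all do. Comparing them term by term gives

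$$u\;\le\;\ln T-\ln u\;\le\;S\;\le\;u+\frac1u.\tag{2}$$

Thus $S$ nearly solves the equation $S=\ln T-\ln S$, which explains the term $-\ln\ln T$.

The whole proof is in Section 4 and uses no outside results. We also recover the refinements that accompany the theorem in [7]: two instances suffice for the adversary, both strategies remain optimal after any history (Section 5), and each $c_t$ obeys explicit bounds (Appendix A). The lower bound of [7] for the forward algorithm is a separate result and is not treated here.

## 2 The density estimation game

For vectors in $\mathbf R^n$, $n\ge1$, write $x'y$ for the inner product and $x^2=x'x=\|x\|^2$. Up to an additive constant, $\frac12(\theta-x)^2$ is the negative log-likelihood of $x$ under $N(\theta,I)$. Fix $X>0$ and let $\mathcal X=\{x:\|x\|\le X\}$.

A learner $\hat\theta$ maps each sequence $x^{t-1}=(x_1,\dots,x_{t-1})$ to a prediction $\theta_t\in\mathbf R^n$. Put $s_t=x_1+\dots+x_t$ and $s_0=0$. The best mean in hindsight is $s_T/T$, so the regret is

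$$R_T(\hat\theta,x^T)=\frac12\sum_{t=1}^T(\theta_t-x_t)^2-\frac12\sum_{t=1}^Tx_t^2+\frac{s_T^2}{2T}.\tag{3}$$

The *minimax regret* is

$$R_T=\inf_{\hat\theta}\sup_{x^T\in\mathcal X^T}R_T(\hat\theta,x^T).$$

## 3 Difference from earlier proofs

The recurrence and both strategies are due to Takimoto and Warmuth [7], who analyze them by expanding the total regret of an arbitrary learner. Abernethy, Agarwal, Bartlett and Rakhlin [1, Section 7.3] obtain the lower bound from a randomized adversary and a potential containing $c_ts_t^2$. Koolen, Malek and Bartlett [3] find the quadratic value of every subgame by backward induction, and Malek [4] treats compact instance spaces.

The recurrence also has a history outside learning theory. Passing to reciprocals is a classical device for such iterations [2, Chapter 8]. The numbers $y_k=Tc_{T-k}$ are the Euler iterates for $\dot y=y^2$ with step $1/T$, whose size was studied by Sanz-Serna and Verwer [5]. We claim no new estimate for the individual iterates.

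Our proof differs from the earlier ones in two respects.

1. **The value is estimated in a single summation.** The appendix of [7] telescopes $\ln(1+c_t)$ and $c_t^2$ to express $S$ through $c_0$, and then has to find $c_0$. For this it derives a recurrence for $d_t=1/c_t-t$, bounds every $d_t$ above by a harmonic sum, substitutes that bound into the recurrence, and bounds every $d_t$ below by a second harmonic sum. Our observation is that the increment $d_{t-1}-d_t$ equals $c_t/(1+c_t)$, the standard lower bound for $\ln(1+c_t)$. The three telescoping sums therefore bound one another, and both harmonic estimates and the substitution disappear. So does the separate induction for $c_t\le1/t$. This is the main simplification.

2. **The regret is computed for one learner only.** We use the known potential $c_ts_t^2$ to evaluate the optimal learner, and then show that any other learner can be made to lose at least as much in every trial. This is the usual equalizer argument, familiar from Shtarkov's work on log loss [6]. It needs no randomization, duality or subgame values, and it handles both adversaries of [7] at once.

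## 4 The strategies and the minimax regret

We begin with the shrinkage factors of [7].

**Definition 1** *Let $c_T=1/T$ and $c_{t-1}=c_t(1+c_t)$ for $1\le t\le T$. Write $c_{a..b}=\sum_{q=a}^bc_q$. In trial $t$ put $m_t=c_ts_{t-1}$ and $\Delta_t=\theta_t-m_t$.*

Every estimate we need for these factors is contained in one chain of inequalities.

**Lemma 1** *For $0\le t\le T$,*

$$0\;\le\;\frac1{c_t}-t\;\le\;\ln(Tc_t)\;\le\;c_{t+1..T}\;\le\;\frac1{c_t}-t+c_t-\frac1T.$$

*In particular, $c_t\le1/t$ for $t\ge1$.*

**Proof.** Every $c>0$ satisfies

$$0\le\frac c{1+c}\le\ln(1+c)\le c\le\frac c{1+c}+c^2.$$

Put $c=c_q$ and sum over $q=t+1,\dots,T$. The sums telescope to the stated values, because $c_T=1/T$ and the recurrence gives

$$\frac{c_q}{1+c_q}=1+\frac1{c_{q-1}}-\frac1{c_q},\qquad\ln(1+c_q)=\ln c_{q-1}-\ln c_q,\qquad c_q^2=c_{q-1}-c_q.\qquad\square$$

Next we show that the regret of predicting $m_t$ depends only on the norms of the instances.

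**Theorem 1** *The learner that predicts $\theta_t=m_t$ has regret exactly $\frac12\sum_{t=1}^Tc_tx_t^2$ on every sequence in $(\mathbf R^n)^T$.*

**Proof.** Since the cross terms cancel,

$$(cs-x)^2+c(s+x)^2=(1+c)x^2+c(1+c)s^2.$$

For $c=c_t$, $s=s_{t-1}$ and $x=x_t$ this reads

$$(m_t-x_t)^2-x_t^2+c_ts_t^2-c_{t-1}s_{t-1}^2=c_tx_t^2.$$

Sum over $t$. As $s_0=0$ and $c_T=1/T$, the left side becomes twice the regret (3). $\square$

We turn to the adversary. Let $\mathcal Y$ be either the sphere of radius $X$ or a pair $\{Xe,-Xe\}$ with $e$ a unit vector. The adversary plays

$$x_t\in\arg\min_{x\in\mathcal Y}\Delta_t'x.\tag{4}$$

On the sphere this means $x_t=-X\Delta_t/\|\Delta_t\|$ whenever $\Delta_t\ne0$.

**Theorem 2** *Against any learner, the strategy (4) forces regret at least $\frac12X^2c_{1..T}+\frac12\sum_{t=1}^T\Delta_t^2$.*

**Proof.** Since $c_t\le1/t$, the point $m_t$ is a convex combination of $0,x_1,\dots,x_{t-1}$, so it lies in the convex hull of $\mathcal Y$. By (4), $\Delta_t'(m_t-x_t)\ge0$, and hence

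$$(\theta_t-x_t)^2=(\Delta_t+m_t-x_t)^2\ge\Delta_t^2+(m_t-x_t)^2.$$

Thus the learner's regret exceeds that of the predictions $m_t$ on the same sequence by at least $\frac12\sum_t\Delta_t^2$. By Theorem 1, the latter regret is $\frac12X^2c_{1..T}$. $\square$

The main theorem of [7] now follows.

**Corollary 1** *The learner $\theta_t=c_ts_{t-1}$ attains the minimax regret, and*

$$R_T=\frac12X^2c_{1..T}=\frac12X^2\left(\ln T-\ln\ln T+O\!\left(\frac{\ln\ln T}{\ln T}\right)\right).$$

**Proof.** Theorems 1 and 2 give the optimality of the learner and the first equality. With $S=c_{1..T}$ and $u=1/c_0$, Lemma 1 at $t=0$ gives (2):

$$u\le\ln T-\ln u\le S\le u+1/u.$$

From $c_1\le1$ we have $u\ge1/2$, and then the first inequality gives $u\le\ln(2T)$. So $\ln u=O(\ln\ln T)$ and $1/u\le2$, and the chain yields $u=\ln T+O(\ln\ln T)$. Therefore

$$S=\ln T-\ln u+O(1/u)=\ln T-\ln\ln T+O\!\left(\frac{\ln\ln T}{\ln T}\right).\qquad\square$$

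This completes the proof. The same chain also gives a sharper statement with no hidden constants.

**Corollary 2** *For $T\ge1$, let $W>0$ solve $We^W=T$. Then*

$$\tfrac12X^2W\le R_T\le\tfrac12X^2(W+1/W).$$

**Proof.** By (2), $u+\ln u\le\ln T=W+\ln W$, so $u\le W$. Hence $S\ge\ln T-\ln u\ge\ln T-\ln W=W$.

If $u\ge1$, then $S\le u+1/u\le W+1/W$. If $u<1$, then $c_t\le1$ for $t\ge1$ gives $S\le2\sum_{t=1}^T\frac{c_t}{1+c_t}=2u<2\le W+1/W$. $\square$

Substituting $W=\ln T-\ln W$ into itself gives $W=\ln T-\ln\ln T+(1+o(1))\ln\ln T/\ln T$. So the order of the error term in (1) cannot be improved.

## 5 Optimal play after an arbitrary history

Let $h=(\theta_1,x_1,\dots,\theta_{t-1},x_{t-1})$ be any history with instances in $\mathcal X$. Define $R_T|_h$ by applying

$$\inf_{\theta_t}\sup_{x_t\in\mathcal X}\cdots\inf_{\theta_T}\sup_{x_T\in\mathcal X}$$

to the right side of (3). Define $R_T|_{h\circ\theta_t}$ in the same way without the first infimum.

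Adding the excess losses $\frac12(\theta_q-x_q)^2-\frac12(m_q-x_q)^2$ to the formula of Theorem 1 shows that the regret of any play is $\sum_{q=1}^Tg_q$, where

$$g_q=\tfrac12c_qx_q^2+\tfrac12\Delta_q^2+\Delta_q'(m_q-x_q).$$

**Theorem 3** *For every such history,*

$$R_T|_h=\sum_{q<t}g_q+\tfrac12X^2c_{t..T},$$

*and the infimum over $\theta_t$ is attained only at $m_t$. For every $\theta_t$, the choice (4) on the sphere attains the supremum over $x_t$, and*

$$R_T|_{h\circ\theta_t}\ge R_T|_h+\tfrac12\Delta_t^2.$$

**Proof.** The choice (4) on the sphere maximizes both $x_q^2$ and $-\Delta_q'x_q$ over $\mathcal X$. Also $\|m_q\|\le X$, because $c_q\le1/q$. Hence

$$\max_{x_q\in\mathcal X}g_q=\tfrac12c_qX^2+\tfrac12\Delta_q^2+\Delta_q'm_q+X\|\Delta_q\|\ge\tfrac12c_qX^2+\tfrac12\Delta_q^2,$$

with equality at $\Delta_q=0$. So $\min_{\theta_q}\max_{x_q}g_q=\frac12c_qX^2$ whatever the earlier moves were. Evaluating the infima and suprema from the inside out replaces $g_T,\dots,g_t$ in turn by these constants, and all the claims follow. $\square$

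Theorem 3 of [7] prints the last term as $\Delta_t^2$. The factor $\frac12$ is needed, since for $T=1$ the difference of the two values is $\frac12\Delta_1^2+X\|\Delta_1\|$.

## A Bounds for the individual shrinkage factors

Our proof does not use the pointwise bounds of [7, Lemma 3], but they also follow from Lemma 1. For $1\le t\le T$ and $d=1/c_t-t$, they state that

$$\ln(T+1)-\ln\bigl(t+2+\ln(T+1)\bigr)\;\le\;d\;\le\;\ln(T+1)-\ln(t+1).$$

The inequality $d\le\ln(Tc_t)$ says that $(t+d)e^d\le T$. Adding $(1-d)e^d\le1$ gives $(t+1)e^d\le T+1$, which is the upper bound.

For the lower bound, Lemma 1 gives

$$d\ge\ln T+\frac1T+\ln c_t-c_t\ge\ln(T+1)-\ln\frac{e^{c_t}}{c_t}.$$

Since $e^c\le1+2c$ on $[0,1]$, we have $e^{c_t}/c_t\le t+d+2$. By the upper bound just proved, this is at most $t+2+\ln(T+1)$. $\square$
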